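# The Number of Best-Possible Estimators for a Multilinear Monomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni, Kaparis and Letchford generate cutting planes for RLT relaxations by replacing monomials with over- and under-estimators of lower degree. They list the best-possible estimators of degree $n-1$ for $x_1\cdots x_n$, and obtain estimators of lower degree by recursion or enumeration. We determine how far such lists can be extended when the degree $d$ is at least about $n/2$. Let $R=\sum_{i>d}\binom ni$. There are trivially at most $\binom{2^n}{R}$ best-possible estimators of each kind. We prove that there are $\binom{2^n}{R}^{1-o(1)}$ whenever $d<n$ and $(d-n/2)/\sqrt n\to\infty$, and $2^{\Theta(2^n)}$ when $d=n/2+O(\sqrt n)$. We also prove that the recursion misses almost all of them when $d\le n-2$ and $(d-n/2)/\sqrt{n\ln n}\to\infty$.

**Keywords:** polynomial optimisation, reformulation-linearization technique, facets, Bonferroni inequalities.

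## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) [14] builds linear relaxations of polynomial programs, with a variable for each monomial up to some degree $d$. Djeumou Fomeni, Kaparis and Letchford [7] strengthen these relaxations without adding variables. They take a valid inequality of higher degree and replace each monomial that is too long with an estimator of degree $d$. Their separation algorithm selects these estimators from a stored table.

Let $N=\{1,\dots,n\}$ and $x_S=\prod_{i\in S}x_i$, and let $d<n$. An *over-estimator* is a multilinear polynomial $\psi$ of degree at most $d$ with $\psi\ge x_N$ on $\{0,1\}^n$, or equivalently on $[0,1]^n$. As in [7], it is *best possible* if this inequality defines a facet of
$$\operatorname{conv}\big\{\big((x_S)_{1\le|S|\le d},\,x_N\big):x\in\{0,1\}^n\big\}.\tag{1}$$
Under-estimators are treated in the same way. Let $E^+(n,d)$ and $E^-(n,d)$ be the numbers of best-possible over- and under-estimators. We write $E^\pm$ in statements that hold for each.

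Theorem 1 of [7] gives $E^\pm(n,n-1)=2^{n-1}$. For smaller $d$, the authors report rapid growth in computations. We determine this growth in the upper half of the range of degrees. Put
$$k=n-d-1,\qquad R=R(n,d)=\sum_{i>d}\binom ni=\sum_{i\le k}\binom ni,\qquad \Lambda=\ln\frac{2^n}{R}.$$

**Theorem 1** *Let $n\to\infty$ and $d=d(n)<n$.*

*(a) If $(d-n/2)/\sqrt n\to\infty$, then*
$$\ln E^\pm(n,d)=(1+o(1))\,R\Lambda=(1+o(1))\ln\binom{2^n}{R}.$$

*(b) If $d=n/2+O(\sqrt n)$, then $\ln E^\pm(n,d)=\Theta(2^n)$.*

No polytope with the dimension and number of vertices of (1) has more than $\binom{2^n}{R}$ facets. So in case (a), the polytope (1) is as complicated as possible on a logarithmic scale. For fixed $k$, we get $\log_2E^\pm\sim n^{k+1}/k!$. Lowering the degree by two already gives $2^{(1+o(1))n^2}$ estimators.

It is noted in [7] that one best-possible estimator for $n=4$, $d=2$ cannot be obtained by lowering the degree one unit at a time. For high degrees, this is the typical behaviour.

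**Theorem 2** *Fix an integer $j\ge1$. Suppose that $d\le n-1-j$ and $(d-n/2)/\sqrt{n\ln n}\to\infty$. Then the recursion of [7] produces at most $E^\pm(n,d)^{2^{-j}+o(1)}$ of the $E^\pm(n,d)$ best-possible estimators.*

The obstacle to proving Theorem 1 is degeneracy. Best-possible estimators are vertices of a polyhedron, and a volume argument shows that this polyhedron has many feasible bases. However, a single vertex can account for a huge number of bases. We therefore split the cube into subcubes, and use a negligible proportion of them to perturb the right-hand sides seen by the others.

Section 2 discusses earlier work. Section 3 interprets estimators as vertices, and Section 4 counts vertices for random right-hand sides. Theorems 1 and 2 are proved in Sections 5 and 6, and Section 7 contains closing remarks.

## 2 Literature Review

We recall work on estimators in Subsection 2.1 and work on counting facets in Subsection 2.2.

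### 2.1 Estimators

For disjoint $S,T$, let $J(S,T)=x_S\prod_{i\in T}(1-x_i)$. The estimators of degree $n-1$ in [7] come from the inequalities $J(N\setminus T,T)\ge0$. That paper also reports 39 best-possible quadratic estimators for $n=4$, and 694 for $n=5$.

In probabilistic terms, an estimator bounds the probability that $n$ events all occur, given the probabilities of intersections of at most $d$ of them. The Bonferroni inequalities are the classical examples. The linear programming treatment of such bounds is due to Hailperin [8].

### 2.2 Counting facets

Deleting the last coordinate from (1) gives the complete multilinear polytope of degree $d$, known in statistics as a marginal polytope [10]. For $d=n-1$ it has $4^{n-1}$ facets [9]. Gale duality is applied to such polytopes in [6, 10], and Section 3 takes the same viewpoint. For $d=2$ the polytope is equivalent to a cut polytope. Boros and Hammer [4] found large families of its facets by studying non-negative quadratic functions. We know of no earlier asymptotic count for $n/2\le d\le n-2$, either for this polytope or for (1).

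Bárány and Pór [2], and Castillo and Ferroni [5], obtained 0-1 polytopes with superexponentially many facets. Their polytopes are random or specially designed, whereas ours is prescribed. Anthony [1] determined the logarithmic asymptotics for the number of polynomial threshold functions of every degree. That result counts all sign patterns of polynomials, while we must count extreme solutions with one prescribed sign.

Barvinok [3] used Gaussian measure to bound numbers of vertices from below, under roundness assumptions. Lemma 3 is in a similar spirit, and also uses determinantal measures [12]. Lemma 4 uses the familiar technique of leading monomials of vanishing polynomials; see [11, 13] for related rank bounds.

## 3 Estimators as Vertices

We identify functions on a Boolean cube with multilinear polynomials, and give the zero function degree $-\infty$. The number of ones in $x$ is $|x|$. For a function $f$, define
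$$P_d(f)=\{q:\ q\ge0\text{ on the cube},\ \deg(q-f)\le d\}.$$
Call $q$ *$d$-rigid* if no non-zero function of degree at most $d$ has its support inside that of $q$. This holds trivially if $d<0$.

We use three standard facts about polyhedra in standard form. The vertex set $\mathcal V_d(f)$ of $P_d(f)$ consists of its $d$-rigid members. The support of any member contains the support of a vertex. Finally, $\mathcal V_d(f)\neq\emptyset$ for $d\ge0$, since $f$ plus a large constant is a member.

**Lemma 1** *Passing to the slack maps the best-possible over- and under-estimators bijectively onto $\mathcal V_d(-x_N)$ and $\mathcal V_d(x_N)$, respectively. Each such slack has at most $R$ non-zero values and is determined by its support. Moreover, $E^\pm(n,d)\le\binom{2^n}{R}$.*

**Proof.** The polytope (1) is full-dimensional. So a valid inequality with slack $q=\pm(\psi-x_N)$ defines a facet exactly when every function $g+cx_N$, with $\deg g\le d$, that vanishes on the zeros of $q$ is a multiple of $q$. Subtracting a multiple of $q$ makes $c=0$, so this condition is $d$-rigidity. The remaining claims hold because $P_d(\pm x_N)$ is defined by $R$ independent equations in $2^n$ non-negative variables. □

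By complementing variables, we may replace $x_N$ with $\delta(x)=\prod_i(1-x_i)$ when counting vertices. We use the symbol $\delta$ for any group of variables.

We have $R\Lambda\le\ln\binom{2^n}R\le R(\Lambda+1)$. For $d\ge n/2$, Hoeffding's inequality gives
$$\Lambda\ge 2(d-n/2)^2/n.\tag{2}$$
Thus only the lower bounds in Theorem 1 remain to be proved.

Our vertices will be built one subcube at a time. Split the variables as $(w,x)$, write $q_w=q(w,\cdot)$, and order the vectors $w$ componentwise. Put
$$F_w=f_w-\sum_{w'<w}(-1)^{|w|-|w'|}(q_{w'}-f_{w'}).\tag{3}$$

**Lemma 2**

*(i) We have $\deg(q-f)\le d$ if and only if $\deg(q_w-F_w)\le d-|w|$ for all $w$.*

*(ii) If every $q_w$ is $(d-|w|)$-rigid, then $q$ is $d$-rigid.*

*(iii) A function that vanishes at all points with at most $d$ ones is $d$-rigid.*

*(iv) For $i\in\{1,2\}$, a function of $p$ variables with at most $i$ non-zero values is $(p-i)$-rigid.*

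**Proof.** By Möbius inversion, $q_w-F_w$ is the coefficient in $q-f$ of the product of the outer variables selected by $w$. This proves (i).

For (ii), suppose that $g\ne0$ has degree at most $d$ and support inside that of $q$. Take a minimal $w$ with $g_w\neq0$. Then $g_w$ equals the corresponding coefficient of $g$, so $\deg g_w\le d-|w|$, a contradiction. Part (iii) is the case in which all variables are outer.

For (iv), a function with exactly one non-zero value has degree $p$. A function with exactly two can be turned into such a function by multiplying by a variable, so it has degree at least $p-1$. □

## 4 Vertices for Random Right-Hand Sides

We first count feasible bases, and then give a condition under which these bases yield many distinct vertices.

### 4.1 Counting feasible bases

**Lemma 3** *Let $A$ be an $r\times M$ matrix whose columns $a_i$ are unit vectors with sum zero, and suppose that $AA^T=(M/r)I$. For every $\beta$, the system $Aq=\beta$, $q\ge0$ has at least $(M/2r)^r$ feasible bases.*

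**Proof.** Call $\beta$ generic if it lies in no hyperplane spanned by columns. A basis that is feasible for a point close enough to $\beta$ is feasible for $\beta$, so it suffices to treat generic points. For these, let $\Phi(\beta)$ be the sum of $|\det A_B|$ over the feasible bases $B$.

We claim that $\Phi$ is constant. Two generic points can be joined by a path that crosses one hyperplane at a time. Consider a crossing of $H$ at $\beta_0$. A basis changes status exactly when it has the form $C\cup\{i\}$, where the columns in $C$ span $H$ and their cone has $\beta_0$ in its relative interior. For each such $C$, the net change in $\Phi$ is $\pm\sum_i\det(A_C,a_i)=0$. This proves the claim.

Now average over a standard Gaussian $\beta$. Put $c_{ij}=a_i^Ta_j$, and let the $\tau_i$ be absolute values of independent standard Gaussians. By a change of variables,
$$\Pr[B\text{ is feasible}]=2^{-r}|\det A_B|\;\mathbb E_\tau\exp\Big(-\tfrac12\sum_{i,j\in B,\ i\ne j}c_{ij}\tau_i\tau_j\Big).$$
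By the Cauchy–Binet formula, the numbers $(r/M)^r\det(A_B)^2$ form a probability distribution on bases. This is the determinantal measure with kernel $(r/M)A^TA$, so [12]
$$\Pr[i,j\in B]=(r/M)^2(1-c_{ij}^2)\qquad(i\neq j).$$
Since $\mathbb E\tau_i\tau_j=2/\pi$ for $i\ne j$, and $c_{ii}=1$, Jensen's inequality gives
$$\Phi\ge\Big(\frac M{2r}\Big)^r\exp\Big(-\frac{r^2}{\pi M^2}\sum_{i,j}(c_{ij}-c_{ij}^3)\Big).$$
Here $\sum c_{ij}=\|\sum a_i\|^2=0$ and $\sum c_{ij}^3=\|\sum a_i^{\otimes3}\|^2\ge0$. Hence $\Phi\ge(M/2r)^r$. Each basis contributes at most one to $\Phi$, by Hadamard's inequality. □

### 4.2 Controlling degeneracy

In this subsection, functions have $m$ variables, $0\le e<m$, $r=R(m,e)$ and $0<\epsilon\le1/2$. Call $X\subseteq\{0,1\}^m$ *small* if $|X|\le(1-\epsilon)r$. Say that $f$ *fits* $X$ if $\deg(f-q)\le e$ for some $q$ supported on $X$.

**Lemma 4** *Fix a small set $X$, and fix the coefficients of $f$ in degrees above $e+1$. There is a linear system of rank at least $\epsilon\binom m{e+1}$ that the coefficients of degree $e+1$ satisfy whenever $f$ fits $X$.*

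**Proof.** Order the subsets $S$ of $\{1,\dots,m\}$ by size, breaking ties by $\sum_{i\in S}2^i$. Call $S$ *dependent* if $x_S$ agrees on $X$ with a linear combination of earlier monomials. At most $|X|$ sets are not dependent.

Multiplying by $x_i$ shows that if $S$ is dependent, then so is $S\cup\{i\}$. By double counting, the proportion of dependent sets of a given size is therefore non-decreasing in the size. Let $\kappa=m-e-1$. At least $\epsilon r$ of the $r$ sets of size at most $\kappa$ are dependent. Hence at least $\epsilon\binom m\kappa$ sets of size $\kappa$ are dependent.

Each such $S$ gives a polynomial $g_S$ that vanishes on $X$ and has last monomial $x_S$. If $f$ fits $X$ via $q$, then $g_Sf=g_S(f-q)$ has degree at most $m-1$. Its coefficient of $x_1\cdots x_m$ is thus zero. Writing hats for coefficients and $T^c$ for the complement of $T$, this says that
$$\sum_{|T|=\kappa}\hat g_S(T)\hat f(T^c)$$
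equals a number determined by the fixed coefficients. These equations form a triangular system. □

**Lemma 5** *Suppose that a random function $f$ fits each small set with probability at most $50^{-r}$. Then*
$$\mathbb E\ln|\mathcal V_e(f)|\ \ge\ (1-2\cdot4^{-r})\,r\,\max\Big\{0,\ (1-\epsilon)\ln\frac{2^m}r-3\Big\}.$$

**Proof.** Let $M=2^m$. Let $A$ have a row for each $S$ with $|S|>e$, a column for each $x$, and entries $r^{-1/2}\prod_{i\in S}(1-2x_i)$. By orthogonality of characters, $A$ satisfies the hypotheses of Lemma 3, and $P_e(f)=\{q\ge0:Aq=Af\}$.

Call a basis *poor* if its basic solution has small support. Taking a union bound over the subsets of each basis, the expected number of poor bases is at most
$$\binom Mr2^r50^{-r}\le\Big(\frac{6M}{50r}\Big)^r\le4^{-r}\Big(\frac M{2r}\Big)^r.$$
By Lemma 3 and Markov's inequality, with probability at least $1-2\cdot4^{-r}$ there are at least $\frac12(M/2r)^r$ feasible bases that are not poor.

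Such a basis consists of the support of its vertex and fewer than $\epsilon r$ further points. So each vertex arises from at most $(3M/\epsilon r)^{\epsilon r}$ of them. Since $(3/\epsilon)^\epsilon\le3$, we obtain
$$|\mathcal V_e(f)|\ge12^{-r}(M/r)^{(1-\epsilon)r}$$
on this event. Finally, $\ln12<3$, and $|\mathcal V_e(f)|\ge1$ always. □

We will verify the hypothesis of Lemma 5 with the following observation. Suppose that some unknowns are independent, and each is a non-constant affine function of a sum of $t$ independent fair bits. Then
$$\Pr[\text{they satisfy a given linear system of rank }\rho]\le t^{-\rho/2}.\tag{4}$$
Indeed, after conditioning on all but $\rho$ suitable unknowns, the others have at most one admissible value each. Each value has probability at most $t^{-1/2}$.

## 5 The Lower Bound

Our right-hand side $\pm\delta$ is not random, so the randomness must come from choices of vertices on some subcubes. Subsection 5.1 supplies these choices. Subsections 5.2 and 5.3 treat $k\to\infty$ and fixed $k\ge1$. The case $k=0$ is the result of [7]. By passing to subsequences, these cases suffice for Theorem 1.

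### 5.1 Explicit vertices

Consider variables $(y,z)$ with $y\in\{0,1\}^p$, and let $h=d-p\ge1$. Define
$$\sigma_h(z)=\sum_{|S|=h}z_S,\qquad f^0=(-1)^{h+1}\delta(y)\delta(z),\qquad q^0=f^0+\delta(y)\sum_{i=0}^h(-1)^{h-i}\sigma_i(z).$$
Thus $q^0$ is $\delta(y)$ times the slack of a Bonferroni inequality. The sign of $f^0$ can be chosen through the parity of $p$. This lets us treat $E^+$ and $E^-$ together.

**Lemma 6**

*(i) We have $q^0\in\mathcal V_d(f^0)$ and $P_{d-1}(q^0-f^0)=P_{d-1}(\delta(y)\sigma_h(z))$.*

*(ii) Let $y^*\neq0$ have an even number of ones, and let $\Delta(y)$ be the indicator of $y^*$ minus $\delta(y)$. For any bits $\xi_S\in\{0,1\}$, the function*
$$q^\xi=\delta(y)\sigma_h(z)+\Delta(y)\sum_{|S|=h}\xi_Sz_S$$
*belongs to $\mathcal V_{d-1}(q^0-f^0)$.*

**Proof.** The alternating sum in $q^0$ equals $(-1)^h$ at $z=0$ and $\binom{|z|-1}h$ elsewhere. So $q^0\ge0$, and its support is $\{y=0,\ |z|>h\}$. Lemma 2(ii) and (iv), with $z$ outer, show that it is $d$-rigid. The difference $q^0-f^0$ is $\delta(y)\sigma_h(z)$ plus terms of degree below $d$. This proves (i).

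The leading terms of the two indicators in $\Delta$ cancel, so $\deg\Delta\le p-1$. Also, $q^\xi$ is a sum of monomials $z_S$, each multiplied by the indicator of $y=0$ or of $y=y^*$. Hence $q^\xi\in P_{d-1}(q^0-f^0)$. For fixed $z$, it has no non-zero value if $|z|<h$, one if $|z|=h$, and at most two if $|z|>h$. By Lemma 2(ii) and (iv), it is $(d-1)$-rigid. □

### 5.2 A growing reduction in degree

Suppose that $k\to\infty$ and $k\le n/2+O(\sqrt n)$. Fix $0<\epsilon\le1/2$ and $0<\eta<1/10$. All estimates below are for large $n$.

**The construction.** Split the variables into groups $v,y,u,x$ of sizes
$$b=\Big\lfloor\frac{1.5\,\eta k}{1-k/n}\Big\rfloor,\qquad p\in\{s,s+1\},\qquad s=\lfloor\eta n\rfloor,\qquad m=n-a,$$
respectively, where $a=b+p+s$. Then $b\le3.1\eta k$ and $\eta n\le a\le4\eta n<d$.

Apply Subsection 5.1 with $z=(\mathbf 1-u,x)$, choosing $y^*$ to have an even number of ones and at most one zero. The complementation of $u$ is essential: it will make many bits $\xi_S$ contribute to a single coefficient. Let $f=\delta(v)f^0$. This is the indicator of a point, with whichever sign we wish.

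Write $w=(v,y,u)$, and construct a random function $q$ as follows.

1. Choose independent fair bits $\xi_S$.
2. Let $q$ equal $q^0$ where $v=0$, and $q^\xi$ where $|v|=1$.
3. For each $w$ with $|v|\ge2$, in order of increasing $|w|$, choose $q_w$ uniformly from $\mathcal V_{d-|w|}(F_w)$, with $F_w$ as in (3).

By Lemmas 6 and 2(i), $q\in P_d(f)$. For each $v$, the function $q(v,\cdot)$ is $(d-|v|)$-rigid. This follows from Lemma 6 if $|v|\le1$, and from Lemma 2(ii) otherwise. Another application of Lemma 2(ii) gives $q\in\mathcal V_d(f)$.

The logarithm of the number of possible values of $q$ is at least its entropy conditional on $\xi$. The chain rule therefore gives
$$\ln E^\pm(n,d)\ge\sum_{w:\,|v|\ge2}\mathbb E\ln|\mathcal V_{d-|w|}(F_w)|.\tag{5}$$

**Typical subcubes.** Put
$$k_w=k-(a-|w|),\qquad r_w=R(m,d-|w|)=\sum_{i\le k_w}\binom mi,\qquad\pi_w=r_w/R.$$
Then $\pi$ is the distribution of the $w$-part of a uniformly random point of $\{0,1\}^n$ with at most $k$ zeros. Call $w$ *typical* if
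$$1.4\eta k\le|v|\le1.6\eta k,\qquad 0.9\eta k\le p-|y|\le1.1\eta k,\qquad 0.9\eta k\le s-|u|\le1.1\eta k.$$
For typical $w$, we have $k/2\le k_w\le k$.

For any integers $\nu,\kappa,i$ with $1\le\kappa\le\nu/2$ and $0\le i\le\kappa$,
$$\binom\nu{\kappa-i}\Big/\binom\nu\kappa\le\prod_{l<i}\Big(1-\frac l\kappa\Big)\le\exp\Big(-\frac{i(i-1)}{2\kappa}\Big).\tag{6}$$
So the random point has $k-o(k)$ zeros with probability $1-o(1)$. (If $k>n/2$, use Hoeffding's inequality instead of (6).) Given this total, the number of zeros in each group is hypergeometric, with variance at most $k$. By Chebyshev's inequality, the typical vectors have $\pi$-measure $1-o(1)$.

**The perturbation.** Write each index set $S$ as $U\cup W$, where $U$ indexes variables in $u$ and $W$ indexes variables in $x$. The terms of (3) with $|v'|=1$ contribute to $F_w$ a fixed function plus
$$\pm|v|\,\hat\Delta(y)\sum_{U\supseteq\operatorname{supp}u}\ \sum_{|W|=h-|U|}\xi_{U\cup W}\,x_W.\tag{7}$$
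Here $\hat\Delta(y)$ is the coefficient in $\Delta$ of the monomial selected by $y$. Formula (7) follows from Möbius inversion in $(y,u)$, since the monomial selected by $u$ has coefficient $(-1)^{|u|}$ in $\prod_{i\in U}(1-u_i)$ if $U\supseteq\operatorname{supp}u$, and zero otherwise.

Implement each choice in step 3 with its own independent uniform random number. Terms of degree at most $d-|w|$ do not affect $P_{d-|w|}(F_w)$. By induction, each $q_w$ chosen in step 3 therefore depends only on these random numbers and on the bits $\xi_{U\cup W}$ with $|W|>d-|w|$.

Fix a typical $w$ and put $e=d-|w|$. Condition on all the random numbers and on all bits with $|W|\neq e+1$. This fixes every $q_{w'}$ with $w'<w$ that is chosen in step 3. It thus fixes all coefficients of $F_w$ except those of degree $e+1$.

Since $y$ has at least two zeros, $y\not\ge y^*$, and so $\hat\Delta(y)=\pm1$. By (7), the coefficients of degree $e+1$ are independent. Each is a non-constant affine function of a sum of
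$$t=\binom{s-|u|}{c}$$
fair bits, where
$$c=h-(e+1)-|u|=|v|-(p-|y|)-1.$$
Both $c$ and $s-|u|-c$ are at least $0.2\eta k$. Hence $t\ge2^{0.2\eta k}$.

If $k_w\le m/2$, then (6) gives $r_w=O(\sqrt k)\binom m{k_w}$. By Lemma 4 and (4), $F_w$ fits any given small set with probability at most
$$t^{-\epsilon\binom m{k_w}/2}\le\exp\big(-\Omega(\sqrt k)\,r_w\big)\le50^{-r_w}.$$
So Lemma 5 applies. If $k_w>m/2$, its conclusion is trivial, because then $r_w\ge2^{m-1}$. With $\lambda_w=\ln(2^m/r_w)$, inequality (5) now yields
$$\ln E^\pm(n,d)\ge(1-o(1))\,R\sum_{w\text{ typical}}\pi_w\max\{0,(1-\epsilon)\lambda_w-3\}.\tag{8}$$

**Proof of Theorem 1(a) for $k\to\infty$.** We have $\lambda_w=\Lambda-\ln(2^a\pi_w)$. The random point defining $\pi$ has entropy $\ln R$, and any $a$ of its coordinates have distribution $\pi$. Apply subadditivity of entropy to $\lfloor n/a\rfloor$ disjoint groups of $a$ coordinates and to the remaining coordinates. This gives
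$$\sum_w\pi_w\ln(2^a\pi_w)\le\Lambda/\lfloor n/a\rfloor\le8\eta\Lambda.$$
Each summand is at least $-2^{-a}$, so the sum over typical $w$ is at most $8\eta\Lambda+1$. By (2), $\Lambda\to\infty$. Hence (8) gives
$$\ln E^\pm(n,d)\ge\big((1-\epsilon)(1-8\eta)-o(1)\big)R\Lambda.$$
Now let $\epsilon$ and $\eta$ tend to zero. □

**Proof of Theorem 1(b).** Take $\epsilon=1/2$ and $\eta=1/20$. Consider the vectors $w$ with
$$m/2-3\sqrt m\le k_w\le m/2-2\sqrt m.$$
Their weights fill an interval of length $\sqrt m$ within $O(\sqrt n)$ of $a/2$. Both $a$ and $m$ are $\Theta(n)$. By the central limit theorem, there are $\Omega(2^a)$ such vectors, and each has $r_w=\Omega(2^m)$.

Their total $\pi$-measure is therefore bounded away from zero, even after the atypical ones are discarded. Each has $\lambda_w\ge8$, by Hoeffding's inequality. Thus (8) gives $\ln E^\pm(n,d)=\Omega(R)=\Omega(2^n)$. □

### 5.3 A fixed reduction in degree

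When $k$ is fixed, one subcube of bounded codimension accounts for almost all of $R$. It is then enough to perturb that subcube.

**Proof of Theorem 1(a) for fixed $k\ge1$.** Use variables $(v,y,z)$, where $v$ is a single variable and $y$ has size $p\in\{0,1\}$. Given $q\in\mathcal V_{h-1}(\sigma_h)$, form the function that equals $q^0$ for $v=0$ and $\delta(y)q(z)$ for $v=1$. Multiplication by $\delta(y)$ raises degrees by exactly $p$, so $\delta(y)q(z)$ is $(d-1)$-rigid. By Lemmas 2 and 6(i), the new function lies in $\mathcal V_d(\delta(v)f^0)$. It therefore suffices to bound $|\mathcal V_{h-1}(\sigma_h)|$ from below.

Fix $0<\epsilon\le1/2$, and define the constants
$$\ell=\lceil4k^2/\epsilon\rceil,\qquad t=\lceil50^{8\ell/\epsilon}\rceil,\qquad a=\ell t.$$
Write $z=(w,x)$, where $w$ has $a$ variables and $x$ has $m=n-1-p-a$. Put $f=\sigma_h$ and $e=h-1-a=m-k-1$.

For $|w|\le a-2$, take $q_w=f_w$. This is $(h-1-|w|)$-rigid by Lemma 2(iii). For $|w|=a-1$, we then have
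$$F_w=f_w=\phi(x):=\binom{a-1+|x|}{h}.$$
By Vandermonde's identity, $\phi$ is $\sigma_{e+2}(x)$ plus a non-negative combination of monomials of higher degree.

Partition $\{1,\dots,m\}$ into $\ell$ nearly equal parts. Assign $t$ of the $a$ vectors with $|w|=a-1$ to each part. For each such $w$, with part $Y$, do the following independently.

1. For every $(k-1)$-set $L$ disjoint from $Y$, choose an independent, uniformly random set $T_L\subseteq Y$ of even size.
2. Obtain $q'\in P_{e+1}(\phi)$ from $\phi$ by replacing each monomial $x_{L^c}$ with $J(L^c\setminus T_L,T_L)$.
3. Let $q_w$ be a vertex of $P_{e+1}(\phi)$ whose support lies inside that of $q'$, chosen by a fixed rule.

We first check that step 3 preserves the coefficients that we need. Put $j=e+2-|Y|$, and fix the variables outside $Y$. If fewer than $j$ of them equal one, then $q'$ vanishes on the resulting subcube, and so does $q_w-q'$. If exactly $j$ equal one, then $q'$ has one non-zero value there. By Lemma 2(i), the restriction of $q_w-q'$ has degree at most $e+1-j=|Y|-1$. It is therefore zero, by Lemma 2(iv). Hence $q_w$ and $q'$ have the same coefficient on every monomial with at most $j$ variables outside $Y$.

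Index the monomials of degree $e+1$ by their complements $K$, which have size $k$. Such a monomial has $j-1+|K\cap Y|$ variables outside $Y$. So its coefficient in $q_w-\phi$ is

- zero, if $K\cap Y=\emptyset$;
- minus the indicator of the event $i\in T_{K\setminus\{i\}}$, if $K\cap Y=\{i\}$.

Call $K$ *free* for $Y$ if $K\cap Y=\{i\}$ and $i\ne\max Y$. The indicators belonging to free sets are independent fair bits. The number of sets that meet $Y$ and are not free is at most
$$\binom{|Y|}2\binom{m-2}{k-2}+\binom{m-1}{k-1}\le\Big(\frac{k^2}{\ell^2}+o(1)\Big)\binom mk\le\frac\epsilon{2\ell}\binom mk.\tag{9}$$

The last subcube has right-hand side
$$F_{\mathbf 1}=f_{\mathbf 1}+\sum_{|w|=a-1}(q_w-\phi),$$
whose coefficients in degrees above $e+1$ are not random. Fix a small set $X$, and take the system given by Lemma 4. Every $K$ meets some part. So, for some part $Y$, the columns indexed by sets meeting $Y$ have rank at least $\frac\epsilon\ell\binom mk$.

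Condition on the functions $q_w$ assigned to the other parts. This fixes the unknowns with $K\cap Y=\emptyset$. Eliminating the unknowns counted in (9) leaves a system of rank at least $\frac\epsilon{2\ell}\binom mk$ in the free unknowns. Since $R(m,e)\le2\binom mk$ for large $m$, inequality (4) gives
$$\Pr[F_{\mathbf 1}\text{ fits }X]\le t^{-\epsilon\binom mk/(4\ell)}\le50^{-R(m,e)}.$$
As $m=n-O(1)$, Lemma 5 provides an outcome with
$$\ln|\mathcal V_e(F_{\mathbf 1})|\ge(1-\epsilon-o(1))R\Lambda.$$
By Lemma 2, each of these vertices completes $q$ to a different member of $\mathcal V_{h-1}(\sigma_h)$. Letting $\epsilon$ tend to zero finishes the proof. □

### 5.4 The multilinear polytope

**Corollary 1** *For $d\le n-2$, both parts of Theorem 1 remain true if $E^\pm(n,d)$ is replaced by the number of facets of the complete multilinear polytope of degree $d$.*

**Proof.** This polytope has dimension $2^n-R-1$, so it has at most $\binom{2^n}{R+1}$ facets. Since $R\to\infty$, this gives the upper bounds.

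Let $\psi$ be a best-possible over-estimator, and let $Z$ be the zero set of $\psi-x_N$. Rigidity forces $\mathbf 1\in Z$, since otherwise $\psi$ would vanish on $Z$. Thus $\psi(\mathbf 1)=1$. If $g$ has degree at most $d$ and vanishes wherever $\psi$ does, then $g-g(\mathbf 1)\psi$ vanishes on $Z$, and so is zero. Hence $\psi\ge0$ defines a facet. The normalisation $\psi(\mathbf 1)=1$ shows that distinct estimators give distinct facets. □

## 6 Estimators Missed by the Recursion

We formalise the recursion in Subsection 3.2 of [7] as follows. Begin with a list containing the single term $x_N$. A *step* selects a term $\pm x_W$ with $|W|>d$, and a set $T\subseteq W$ such that $J(W\setminus T,T)$ has leading term $\mp x_W$. It replaces the selected term with the other terms of $J(W\setminus T,T)$. Opposite terms may be cancelled at any time, so the definition applies whether or not like terms are collected.

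When no term has degree above $d$, the sum of the list is an over-estimator. For under-estimators, begin with $-x_N$ and negate the result.

**Proof of Theorem 2.** The slack of the resulting estimator is the sum of the functions $J(W\setminus T,T)$ that were used. Its support is therefore a union of subcubes, one of dimension $n-|W|$ for each step.

Let $t_i$ be the number of steps of dimension $i$. Then $t_0=1$ and $t_i\le\sum_{l=1}^in^lt_{i-l}$. By induction, $t_i\le(2n)^i$.

Suppose that the estimator is best possible. By Lemma 1, the support has at most $R$ points. Consider its connected components in the graph of the cube. At most $2^{-j}R$ components have $2^j$ or more points. Every other component contains the subcube of a step of dimension below $j$. There are $O(n^{j-1})$ such steps, which is $o(R)$ because $R\ge\binom nj$. So there are at most $(2^{-j}+o(1))R$ components.

To specify the support, give one point of each component, and then a walk around a spanning tree of each component. The walks can be recorded as a word of length $2R$, using $n$ coordinate directions, a separator and a padding symbol. The logarithm of the number of possible supports is thus at most
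$$(2^{-j}+o(1))R\Lambda+O(R\ln n).$$
By (2), $\ln n=o(\Lambda)$. The support determines the estimator, so the result follows from Theorem 1(a). □

**Example:** For $d=n-2$, there are $2^{(1+o(1))n^2}$ best-possible estimators, and the recursion finds at most $2^{(1/2+o(1))n^2}$ of them. For $d=\lfloor3n/4\rfloor$, Theorem 2 applies for every fixed $j$, so the recursion finds only $E^\pm(n,d)^{o(1)}$. □

## 7 Concluding Remarks

The separation algorithm in Theorem 8 of [7] treats both degrees, and hence the size of its table, as constants. Theorem 1 shows that a complete table can need $2^{\Theta(2^n)}$ entries for a monomial of degree $n$.

No entry can be omitted without some loss. Given a best-possible estimator, take the moments of the uniform distribution on the zeros of its slack. The estimator is exact for this distribution. By rigidity, every other estimator of the same kind and of degree at most $d$ has positive error.

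On the other hand, at any point of the multilinear polytope, a best estimator can be found by a linear program with $2^n$ constraints and fewer than $2^n$ variables. For high degrees, it is therefore far cheaper to generate estimators as needed than to store them.

Our theorems concern $d\ge n/2-O(\sqrt n)$. Two natural questions remain: the leading constant in Theorem 1(b), and the order of $\ln E^\pm(n,d)$ when $d/n$ tends to a constant strictly between $0$ and $1/2$.
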